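\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Aftt}{A_{\mathrm{FTT}}}
\newcommand{\Asi}{A_{\mathrm{SI}}}
\newcommand{\Aalt}{A_{\mathrm{alt}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sharp bounds on the gain from block-length adaptation in the tradeoff of age-of-information and power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter of status updates can save power by using longer codewords, at the price of staler information. We study this tradeoff on a point-to-point link with a fixed codeword error probability $\epsilon$, geometric packet generation delays with parameter $\lambda$, and an energy per packet that is convex and non-increasing in the block-length. For every $\lambda$, $\epsilon$ and feasible power budget, we prove that time-sharing two fixed block-lengths achieves the minimum average age within the factor $(3-\epsilon)/(2-\epsilon)$. For every $\lambda$ and $\epsilon$, no smaller factor holds for all block-length ranges. For $\lambda=1$ and $\epsilon=0$ we determine the tradeoff exactly: it is attained by time-sharing schedules of period two. In the same case, with the Shannon power model, a fixed block-length is optimal at its own power if its signal-to-noise ratio is at least $e^{2/3}-1$, and this threshold cannot be lowered. For all other $(\lambda,\epsilon)$, a small power margin $\delta$ above the minimum reduces the optimal age by $c\,\delta\ln(1/\delta)+\cO(\delta)$ with an explicit $c>0$, whereas non-adaptive policies gain only $\cO(\delta)$. These results extend the optimality statements of Sudarsanan, Vineeth and Murthy to links with errors, and correct two of them.
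\end{abstract}

\section{Introduction}
Battery-powered monitoring devices have to keep a receiver informed while spending little energy. Their packets are short, so the codeword length affects both goals. At a prescribed error probability, a longer codeword needs less energy, but it delivers older information and delays the next update. A scheduler can exploit this by choosing each block-length according to the current age of information (AoI). Doing so needs feedback and several codebooks, so it is useful to know how much can be gained over a fixed block-length.

We answer this question for the model of Sudarsanan, Vineeth and Murthy \cite{svm}. In that model each transmission fails with probability $\epsilon$, and the next packet is generated after a Geometric$(\lambda)$ delay. The goal is to minimize the average AoI (AAoI) under an average power constraint.

\noindent\textbf{Prior work:}
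The main conclusion of \cite{svm} is that fixed transmission time (FTT) policies are nearly optimal when $\epsilon\approx0$ and $\lambda\approx1$, and order-optimal at extreme powers. The formal optimality statements concern error-free links only. They assert that FTT policies are optimal when $\lambda=1$ \cite[Prop.~5]{svm}, and that a power margin $\delta$ above the minimum reduces the AAoI by at most $\cO(\delta)$, an order which time-shared FTT policies attain \cite[Props.~6 and 7]{svm}. For $\epsilon>0$, upper and lower bounds are compared numerically, and no approximation guarantee is given.

Energy-dependent service times were studied over a finite horizon by Arafa and Ulukus \cite{arafa}. Zhou et al.\ \cite{zhou} control processor speed and sleep times, and obtain a value iteration algorithm and structural results. Yao et al.\ \cite{yao} choose between transmission rates with different error probabilities. Wegener and Jorswieck \cite{wegener} show that periodic schedules can beat a constant block-length without feedback, and give sufficient conditions for a constant block-length to be optimal. In their problem the error probability varies with the block-length and there is no power constraint. In ours the error probability is fixed and the power varies.

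Constant-factor guarantees for age-independent policies are known in other models, such as broadcast scheduling \cite{kadota} and age-constrained throughput maximization \cite{bhat}. We use three earlier ideas: occupation measures for constrained control \cite{altman}, a second expression for the average age in terms of the squared age \cite{talak}, and the observation that correlation between consecutive service times affects the age \cite{sun}.

\noindent\textbf{Contributions:}
We assume throughout that the energy per packet is convex and non-increasing in the block-length. Our main result, Theorem~\ref{thm:main}, is that time-shared FTT policies are within the factor
\[
\Gamma=\frac{3-\epsilon}{2-\epsilon}\in[3/2,\,2)
\]
of the best history-dependent policy, for all $\lambda$, $\epsilon$ and feasible power budgets. For each $(\lambda,\epsilon)$, this is the smallest factor valid for all block-length ranges. We also prove the following.
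\begin{enumerate}
\item Time-shared schedules of period two are exactly optimal when $\lambda=1$ and $\epsilon=0$. Elsewhere their loss has an explicit bound that vanishes as $(\lambda,\epsilon)\to(1,0)$ (Theorem~\ref{thm:alt}). FTT policies do not have this property, so \cite[Prop.~5]{svm} is false as stated.
\item For the Shannon power model with $\lambda=1$ and $\epsilon=0$, an FTT policy is optimal at its own power if its signal-to-noise ratio (SNR) is at least $e^{2/3}-1$. The threshold is sharp, and an approximate version of the optimality statement holds for all $\lambda$ and $\epsilon$ (Theorem~\ref{thm:snr}).
\item Unless $(\lambda,\epsilon)=(1,0)$, the optimal gain from a small power margin $\delta$ has order $\delta\ln(1/\delta)$, and we find its coefficient. This corrects \cite[Prop.~6]{svm}. Near the maximum power we find the tradeoff exactly for all $\lambda$ and $\epsilon$ (Theorem~\ref{thm:ends}).
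\end{enumerate}
The proofs do not rely on any result of \cite{svm}.

\noindent\textbf{Notation:}
We write $x^+=\max(x,0)$, and $X\le_{st}Y$ if $\PP(X>x)\le\PP(Y>x)$ for all $x$. Constants in $\cO(\cdot)$ and $\Theta(\cdot)$ may depend on the link parameters.

\section{System Model and Problem Statement}
Time is slotted. Fix $\lambda\in(0,1]$ and $\epsilon\in[0,1)$, and put
\[
q=1-\epsilon,\qquad g=(1-\lambda)/\lambda .
\]
Packet $n\ge0$ is generated in slot $T_n$ and is sent at once with a duration $\tau_n\in\cA=\{s,s+1,\dots,b\}$. Here $1\le s<b$ are the shortest and longest block-lengths. Let $\xi_n=1$ if the packet is lost, which has probability $\epsilon$, and $\xi_n=0$ otherwise. The link then idles for $G_n$ slots, where $\PP(G_n=k)=\lambda(1-\lambda)^k$ for $k\ge0$. Thus $\E G_n=g$ and $\E G_n^2=2g^2+g$. The variables $\xi_n$ and $G_n$ are independent of each other and of everything up to and including the choice of $\tau_n$.

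The age $A[k]$ in slot $k$ is the time since the generation of the latest delivered packet. With $A_n=A[T_n]$,
\begin{equation}\label{eq:dyn}
T_{n+1}=T_n+\tau_n+G_n,\qquad A_{n+1}=\xi_nA_n+\tau_n+G_n .
\end{equation}
For definiteness, $A[0]=b$ and $T_0$ is distributed as $G_n$.

\subsection{Model for the transmit power}
A packet of duration $\tau$ is sent with power $P(\tau)$, and no power is used in idle slots. As in \cite{svm}, the energy $\En(\tau)=\tau P(\tau)$ is positive, non-increasing and convex on $\cA$. We extend $\En$ to $[s,b]$ by linear interpolation. The function $\En$ may depend on the reliability target in any way, so $\epsilon=0$ covers the error-free system of \cite{svm}. One example is the Shannon model
\begin{equation}\label{eq:shannon}
P(\tau)=N(e^{\kappa/\tau}-1),\qquad \kappa=(K\ln 2)/W,
\end{equation}
for $K$-bit packets, bandwidth $W$ and noise power $N$. Only Theorem~\ref{thm:snr} uses this form.

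\subsection{Policies and the tradeoff problem}
A policy $\pi$ chooses $\tau_n$ as a randomized function of the whole past. It is \emph{stationary} if the law of $\tau_n$ given the past is a fixed function of $A_n$. With $P[k]$ the power in slot $k$, define
\[
\overline A^\pi=\limsup_{T\to\infty}\frac1T\sum_{k<T}\E A[k],\qquad
\overline P^\pi=\limsup_{T\to\infty}\frac1T\sum_{k<T}\E P[k].
\]
The optimal tradeoff is $A^*(p_c)=\inf\{\overline A^\pi:\overline P^\pi\le p_c\}$, where the infimum is over all policies.

An \emph{FTT policy} always uses the same duration. A \emph{state-independent} (SI) policy draws the durations independently from a fixed law. An \emph{alternating policy} uses $t_1,t_2,t_1,t_2,\dots$, where $t_1=t_2$ is allowed. \emph{Time-sharing} means drawing one of finitely many policies at time zero. We denote by $\Aftt(p_c)$, $\Asi(p_c)$ and $\Aalt(p_c)$ the optimal values over these three families with time-sharing. Clearly $A^*\le\Asi\le\Aftt$.

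The function $p_x=\En(x)/(x+g)$ is continuous and strictly decreasing on $[s,b]$. The budgets of interest lie between $P_{\min}=p_b$ and $P_{\max}=p_s$, since smaller budgets are infeasible and larger ones are inactive. For a budget $p_c\in[P_{\min},P_{\max}]$, define $m_c\in[s,b]$ by
\[
\En(m_c)/(m_c+g)=p_c .
\]

\section{Analysis of the AAoI-Power tradeoff}
We first express the performance of any policy through a joint law of age and duration. We then derive upper and lower bounds, and compare them.

\subsection{Formulation through balanced laws}
Let $\nu$ be a law of $(A,\tau)$ on $\{s,s+1,\dots\}\times\cA$ with all moments finite. Let $(\xi,G)$ be an independent copy of $(\xi_n,G_n)$. We call $\nu$ \emph{balanced} if
\[
A'=\xi A+\tau+G
\]
has the same law as $A$. In that case we draw $\tau'$ from $\nu(\cdot\mid A')$, so that $(A',\tau')$ also has law $\nu$. We write $m=\E\tau$ and $\mu=m+g$. Taking means gives $\E A=\mu/q$. Define
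\begin{equation}\label{eq:ap}
a(\nu)=\frac{\E[A\tau]+\frac12\E[\tau(\tau-1)]}{\mu}+\frac gq,\qquad
p(\nu)=\frac{\E\,\En(\tau)}{\mu}.
\end{equation}

For a policy $\pi$, let $M_T$ be the number of packets generated before slot $T$, and put
\[
\nu_T(j,t)=\frac1{\E M_T}\,\E\sum_{n<M_T}\mathbf 1\{A_n=j,\ \tau_n=t\}.
\]
A \emph{limit law} of $\pi$ is a pointwise limit of $\nu_T$ along a sequence $T\to\infty$. Finally, let $\hat A$ be the sum of $J$ independent copies of $b+G$, where $J$ is independent of them and $\PP(J=j)=q\epsilon^{j-1}$ for $j\ge1$. Put $Q(h)=\PP(\hat A>h)$.

\begin{proposition}\label{prop:limit}
For any policy, every sequence $T\to\infty$ has a subsequence along which $\nu_T$ converges. Every limit law $\nu$ is balanced and satisfies $\nu(A>h)\le2(b+g)Q(h)$ for all $h$. Along a sequence with $\nu_T\to\nu$, the expected time averages of age and power converge to $a(\nu)$ and $p(\nu)$.

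For a stationary policy, $\nu(\tau\mid A)$ is the decision rule of the policy. For an alternating policy, $(A',t_1+t_2-\tau)$ has law $\nu$.
\end{proposition}
The proof is in Appendix~\ref{app:limit}. To bound $A^*(p_c)$ from below, it is therefore enough to bound $a(\nu)$ for limit laws with $p(\nu)\le p_c$. By Jensen's inequality, such laws satisfy
\begin{equation}\label{eq:jensen}
m\ge m_c .
\end{equation}
To evaluate a given policy, it is enough to evaluate all its limit laws.

We will use two consequences of \eqref{eq:ap}. The first is
\begin{equation}\label{eq:cov}
a(\nu)=F(m)+\frac{\Cov(A,\tau)+\frac12\Var(\tau)}{\mu},\qquad
F(x)=\frac{x+g}{q}+\frac{x(x-1)}{2(x+g)} .
\end{equation}
The function $F$ is increasing on $[1,\infty)$. The second follows from $\E[A\tau]=\E[A'\tau']$ and $A'\ge\tau$:
\begin{equation}\label{eq:pair}
a(\nu)\ge\frac{\E[\tau\tau']+\frac12\E[\tau(\tau-1)]}{\mu}+\frac gq .
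\end{equation}

\subsection{Upper bounds on the tradeoff}
\begin{proposition}\label{prop:upper}
(i) The FTT policy with duration $t$ has power $p_t$ and AAoI $F(t)$. For $p_c\in[P_{\min},P_{\max}]$,
\begin{equation}\label{eq:U}
F(m_c)\le\Asi(p_c)\le\Aftt(p_c)\le U(m_c),\qquad U(x)=F(x)+\frac{2+q}{8q(x+g)} .
\end{equation}
The upper bound is met by time-sharing the durations $\lfloor m_c\rfloor$ and $\lceil m_c\rceil$.

(ii) Let $m=(t_1+t_2)/2$ and $d=(t_2-t_1)/2$. The policy that alternates between $t_1$ and $t_2$ has
\begin{equation}\label{eq:alt}
\overline P=\frac{\En(t_1)+\En(t_2)}{2(m+g)},\qquad
\overline A=F(m)-\frac{(1-\epsilon)\,d^2}{2(1+\epsilon)(m+g)} .
\end{equation}
\end{proposition}
\begin{proof}
(i) Under an SI policy, $A$ and $\tau$ are independent in every limit law. By \eqref{eq:cov}, the AAoI is $F(m)+\Var(\tau)/(2\mu)$. This includes the FTT case.

Now time-share SI policies with means $m_j$ and weights $\alpha_j$. Let $\theta_j$ be probabilities proportional to $\alpha_j/(m_j+g)$, and let $m=\sum_j\theta_jm_j$. The function $H(x)=(x+g)F(x)$ is quadratic with leading coefficient $(2+q)/(2q)$. The power and the AAoI are at least
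\[
\frac{\sum_j\theta_j\En(m_j)}{m+g}\quad\text{and}\quad\frac{\sum_j\theta_jH(m_j)}{m+g},
\]
with equality if all components are FTT policies. By convexity, feasibility forces $m\ge m_c$, and the AAoI is at least $F(m)\ge F(m_c)$.

For the upper bound, let $\theta$ be the law on $\{\lfloor m_c\rfloor,\lceil m_c\rceil\}$ with mean $m_c$. The power is then $p_c$. Since $\theta$ has variance at most $1/4$, the AAoI is at most $U(m_c)$.

(ii) Let $t_1\ne t_2$. By Proposition~\ref{prop:limit}, $\tau$ is uniform on $\{t_1,t_2\}$ in every limit law. Moreover, the means $y_j=\E[A\mid\tau=t_j]$ satisfy $y_2=\epsilon y_1+t_1+g$ and $y_1=\epsilon y_2+t_2+g$. Hence $y_2-y_1=-2d/(1+\epsilon)$ and $\Cov(A,\tau)=-d^2/(1+\epsilon)$. Substitute this and $\Var(\tau)=d^2$ in \eqref{eq:cov}.
\end{proof}

\subsection{A lower bound on the tradeoff}
By \eqref{eq:cov}, adaptation can help only by making the duration negatively correlated with the age. We limit this effect by writing the AAoI in two ways and combining them into non-negative terms. For $m\in[s,b]$ and $\mu=m+g$, define
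\begin{equation}\label{eq:L}
L(m)=\frac1{2(1+q)}\left[\Big(2+\frac1q\Big)\mu+2s-1+\frac{qm(m-1)+2qs(m-s)}{\mu}+\frac{\epsilon(1+\epsilon)}{2q\mu}\right].
\end{equation}

\begin{proposition}\label{prop:lower}
For every $p_c\in[P_{\min},P_{\max}]$ we have $A^*(p_c)\ge L(m_c)$.
\end{proposition}
\begin{proof}
Let $\nu$ be balanced. Write $a=a(\nu)$ and $D=2g\mu/q+g$. By \eqref{eq:ap},
\begin{equation}\label{eq:first}
\mu(2a+1)=2\E[A\tau]+\E\tau^2+D .
\end{equation}
Expand $\E A^2=\E(\xi A+\tau+G)^2$ and use $\E[\xi A+\tau]=\mu/q-g$. This gives $q\E A^2=2\epsilon\E[A\tau]+\E\tau^2+D$, and therefore
\begin{equation}\label{eq:second}
\mu(2a+1)=q\big(\E A^2+2\E[A\tau]\big).
\end{equation}
Put $S=A+\tau$. Adding $q$ times \eqref{eq:first} to \eqref{eq:second} yields
\begin{equation}\label{eq:key}
(1+q)\,\mu\,(2a+1)=q\big((\E S)^2+D+2\E[A\tau]+\Var(S)\big).
\end{equation}

We treat the terms on the right in turn. Since $\E S=\mu/q+m$,
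\[
q\big((\E S)^2+D\big)=(2+1/q)\mu^2+qm(m-1)+q\mu .
\]
Since $(A-s)(\tau-s)\ge0$,
\[
2q\,\E[A\tau]\ge2s\mu+2qs(m-s).
\]
For the variance, note that $A'+\tau'$ has the law of $S$ and is at least $S+1$ when $\xi=1$. Thus $\PP(S\ge k+1)\ge\epsilon\,\PP(S\ge k)$ for every integer $k$, and
\[
\E\big[((S-k)^+)^2\big]=\sum_{j\ge1}(2j-1)\PP(S\ge k+j)\ge\frac{\epsilon(1+\epsilon)}{q^2}\,\PP(S\ge k).
\]
With $\tilde S$ an independent copy of $S$, it follows that
\[
\Var(S)=\E\big[((S-\tilde S)^+)^2\big]\ge\frac{\epsilon(1+\epsilon)}{q^2}\,\PP(S\ge\tilde S)\ge\frac{\epsilon(1+\epsilon)}{2q^2}.
\]
Substituting in \eqref{eq:key} gives $a\ge L(m)$.

The functions $m(m-1)/\mu$, $(m-s)/\mu$ and $\mu+\epsilon(1+\epsilon)/(2\mu)$ are non-decreasing for $m\ge s$. So $L$ is increasing, and \eqref{eq:jensen} completes the proof.
\end{proof}

\subsection{The sharp approximation factor of FTT policies}
\begin{theorem}\label{thm:main}
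Let $\lambda\in(0,1]$, $\epsilon\in[0,1)$ and $\Gamma=(3-\epsilon)/(2-\epsilon)$.

(i) For every range $\cA$, every positive, convex, non-increasing $\En$, and every $p_c\in[P_{\min},P_{\max}]$,
\[
L(m_c)\le A^*(p_c)\le\Asi(p_c)\le\Aftt(p_c)<\Gamma L(m_c).
\]
In particular, $\Aftt(p_c)<\Gamma A^*(p_c)$.

(ii) Let $\En$ be any convex, non-increasing function on the positive integers with a positive limit, for example that of \eqref{eq:shannon}. Take $b=s^2$. Then there are deterministic stationary threshold policies $\pi^{(s)}$ such that
\[
\lim_{s\to\infty}\frac{\Asi\big(\overline P^{\pi^{(s)}}\big)}{\overline A^{\pi^{(s)}}}=\Gamma .
\]
\end{theorem}
\begin{proof}
(i) By Propositions~\ref{prop:upper} and~\ref{prop:lower}, it suffices to show that $U(m)<\Gamma L(m)$. Note that $\Gamma=(2+q)/(1+q)$. Put $r=m(m-1)/\mu$, so that $r<\mu$. Since $m\ge s\ge1$,
\begin{align*}
2(1+q)^2\,\Gamma L(m)&\ge(2+q)\left[\frac{1+2q}{q}\,\mu+1+qr+\frac{\epsilon(1+\epsilon)}{2q\mu}\right],\\
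2(1+q)^2\,U(m)&=(1+q)^2\left[\frac{2\mu}{q}+r+\frac{2+q}{4q\mu}\right].
\end{align*}
The difference of the right-hand sides is
\[
\mu-r+(2+q)\left[1-\frac{(1+q)^2-2\epsilon(1+\epsilon)}{4q\mu}\right].
\]
Because $(1+q)^2=4q+\epsilon^2$, the last bracket is at least $1-1/\mu\ge0$. Hence the difference is positive.

(ii) Let $\pi^{(s)}$ use duration $b$ if $A_n<b$, and duration $s$ otherwise. In a limit law, put $y=\PP(\tau=b)=\PP(A<b)$. The event $A'<b$ occurs exactly when $\tau=s$, $\xi=0$ and $G<b-s$. Hence
\[
y=(1-y)\,q\,\PP(G<b-s).
\]
So $y$, $\mu$ and the power are the same for all limit laws. As $s\to\infty$, both $y$ and $\mu/b$ tend to $q/(1+q)$.

On $\{A'<b\}$ we have $A'=s+G$, so $\E[A\mathbf 1\{A<b\}]\le s+g$. Therefore
\[
\E[A\tau]\le b(s+g)+s\mu/q=o(b^2).
\]
Also $\E[\tau(\tau-1)]=(y+o(1))b^2$. By \eqref{eq:ap}, $\overline A^{\pi^{(s)}}=(1/2+o(1))\,b$.

Take $p_c=\overline P^{\pi^{(s)}}$, which is at most $\En(s)/\mu$. Then
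\[
m_c+g=\frac{\En(m_c)}{p_c}\ge\frac{\En(b)}{\En(s)}\,\mu=\Big(\frac q{1+q}+o(1)\Big)b .
\]
Since $F(x)/x\to(2+q)/(2q)$ as $x\to\infty$, \eqref{eq:U} gives $\Asi(p_c)\ge(\Gamma/2+o(1))\,b$. Together with (i), this proves the limit.
\end{proof}

\begin{remark}
The factor is about $1.503$ for $\epsilon=0.01$ and $1.556$ for $\epsilon=0.2$. Time-sharing can be dropped at an additive cost. Indeed $F'\le1/q+1/2$, so the single duration $\lceil m_c\rceil$ is feasible and has AAoI at most $\Gamma A^*(p_c)+1/q+1/2$. Since the policies in (ii) are stationary, $\Gamma$ remains sharp if the optimum is taken over stationary policies only, as in \cite{svm}.
\end{remark}

\subsection{Optimality at high reliability and high generation rate}
The factor $\Gamma$ equals $3/2$ even when $\lambda=1$ and $\epsilon=0$. Alternating policies close this gap.

\begin{theorem}\label{thm:alt}
For all $\lambda$, $\epsilon$ and $p_c\in[P_{\min},P_{\max}]$,
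\begin{equation}\label{eq:altgap}
0\le\Aalt(p_c)-A^*(p_c)\le\frac{\epsilon}{1-\epsilon^2}\big(2A^*(p_c)+1\big)+\frac gq .
\end{equation}
If $\lambda=1$ and $\epsilon=0$, then $A^*(p_c)$ is the least age, at power at most $p_c$, among convex combinations of the power--age points
\begin{equation}\label{eq:points}
\left(\frac{\En(t_1)+\En(t_2)}{t_1+t_2},\ \frac{t_1^2+4t_1t_2+t_2^2}{2(t_1+t_2)}-\frac12\right),\qquad t_1,t_2\in\cA .
\end{equation}
In this case $A^*(p_c)<\Aftt(p_c)$ whenever $m_c$ is not an integer.
\end{theorem}
\begin{proof}
Let $\nu$ be balanced, and put $X=\E[\tau\tau']$ and $Y=\E\tau^2$. Time-share the alternating policies, giving the ordered pair $(t_1,t_2)$ the weight
\[
\PP(\tau=t_1,\tau'=t_2)\,\frac{(t_1+t_2)/2+g}{\mu}.
\]
Since $\tau$ and $\tau'$ have the same law, the weights sum to one and the power is $p(\nu)$. To average the ages in \eqref{eq:alt}, use
\[
\frac{(t_1+t_2)^2}{4(1-\epsilon)}-\frac{(t_2-t_1)^2}{4(1+\epsilon)}=\frac{t_1t_2+\epsilon(t_1^2+t_2^2)/2}{1-\epsilon^2}.
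\]
The AAoI of the time-shared policy is then
\[
\frac1\mu\left[\frac{X+\epsilon Y}{1-\epsilon^2}+\frac{gm}{q}+\frac{Y-m}2\right]+\frac gq .
\]
By \eqref{eq:pair}, this exceeds $a(\nu)$ by at most
\[
\frac{\epsilon(\epsilon X+Y)}{(1-\epsilon^2)\mu}+\frac gq .
\]
Inequality \eqref{eq:pair} also gives $\epsilon X+Y\le2X+Y\le\mu(2a(\nu)+1)$. This proves \eqref{eq:altgap}. For $\lambda=1$ and $\epsilon=0$ the gap is zero, and \eqref{eq:alt} reduces to \eqref{eq:points}.

Finally, suppose that $m_c$ is not an integer. A single feasible FTT policy then leaves power unused, and is improved by mixing in a shorter duration. So an optimal mixture of FTT policies contains two durations $t_1\ne t_2$. Take a portion of the mixture in which their weights have ratio $t_1:t_2$, and replace it by alternation. The power is unchanged, and the age of that portion falls by $(t_1-t_2)^2/(t_1+t_2)$.
\end{proof}

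\begin{remark}
An FTT policy can be suboptimal even at its own power. Let $\lambda=1$, $\epsilon=0$, $\cA=\{1,2,3\}$ and $\En(\tau)=4-\tau$. The duration $2$ has power $1$ and AAoI $5/2$. The stationary policy that uses $3$ when $A_n=1$, and $1$ otherwise, also has power $1$. Its ages repeat as $1,2,3,3$, so its AAoI is $9/4$. This equals $L(2)$ and is therefore optimal.

The example contradicts \cite[Prop.~5]{svm}. The proof given there applies convexity under the time-weighted law of $(A,\tau)$. Under that law the two means need not agree (here they are $3/2$ and $5/2$), so the point mass at the means need not come from an FTT policy.
\end{remark}

For the Shannon model, optimality of FTT policies at their own power is recovered above a sharp SNR threshold of about $-0.23$~dB.

\begin{theorem}\label{thm:snr}
Assume \eqref{eq:shannon}. Let $t\in\cA$, and let $\gamma=P(t)/N$ be its SNR.

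(i) If $\gamma\ge e^{2/3}-1$, then for all $\lambda$ and $\epsilon$,
\[
0\le F(t)-A^*(p_t)\le\frac{\epsilon t}{1-\epsilon}+\frac{gt}{t+g}.
\]
In particular, for $\lambda=1$ and $\epsilon=0$ the FTT policy with duration $t$ is optimal at the budget $p_t$.

(ii) Let $\lambda=1$ and $\epsilon=0$. For each $\gamma\in(0,e^{2/3}-1)$ there is a $t_0(\gamma)$ such that $A^*(p_t)<F(t)$ whenever $t$ has SNR $\gamma$, $t\ge t_0(\gamma)$ and $s<t<b$.
\end{theorem}
The proof is in Appendix~\ref{app:snr}.

\subsection{The low-power and high-power regimes}
Define
\[
w=\En(b-1)-\En(b)+P_{\min},\qquad w'=\En(s)-\En(s+1)+P_{\max}.
\]
If $(\lambda,\epsilon)\ne(1,0)$, let $z$ be the unique root in $(1,\infty)$ of
\begin{equation}\label{eq:z}
(1-\lambda)z+\epsilon\lambda z^b=1 .
\end{equation}

\begin{theorem}\label{thm:ends}
Fix the link parameters.

(i) If $(\lambda,\epsilon)\ne(1,0)$, then as $\delta\downarrow0$,
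\[
A^*(P_{\min}+\delta)=F(b)-\frac{\delta\ln(1/\delta)}{w\ln z}+\cO(\delta).
\]
This expansion is attained by stationary randomized threshold policies that use only the durations $b-1$ and $b$. If $(\lambda,\epsilon)=(1,0)$, then $F(b)-A^*(P_{\min}+\delta)=\Theta(\delta)$.

(ii) For all $\lambda$ and $\epsilon$, both $F(b)-\Asi(P_{\min}+\delta)$ and $F(b)-\Aftt(P_{\min}+\delta)$ are $\Theta(\delta)$ as $\delta\downarrow0$.

(iii) For all $\lambda$ and $\epsilon$, let $y=q\lambda/(1+q\lambda)$. For $0\le\delta\le w'y/(s+g+y)$,
\[
A^*(P_{\max}-\delta)=F(s)+\left(2s-\frac{s(s-1)}{2(s+g)}\right)\frac{\delta}{w'} .
\]
\end{theorem}
The proof is in Appendix~\ref{app:ends}.

\begin{remark}
Time-shared FTT and SI policies are thus order-optimal at low power if and only if $\lambda=1$ and $\epsilon=0$. In every other case the age is unbounded, and the spare energy is best spent at the rare epochs where the age is of order $\ln(1/\delta)$. For $\epsilon=0$ and $\lambda<1$ we have $z=1/(1-\lambda)$, and (i) contradicts \cite[Prop.~6]{svm}. The proof given there treats the duration of a packet as independent of the preceding idle time, although the scheduler observes that idle time through the age.
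\end{remark}

\section{Conclusions and Future Work}
For convex, non-increasing packet energies, the worst-case gain of block-length adaptation over time-shared FTT policies is exactly the factor $(3-\epsilon)/(2-\epsilon)$, whatever the generation rate. We found the whole optimal tradeoff when $\lambda=1$ and $\epsilon=0$. For the other parameters we found it exactly near the maximum power, and up to $\cO(\delta)$ near the minimum power. An exact description at intermediate powers remains open for these parameters. It would also be useful to find the sharp factor when the scheduler controls packet generation as well as the block-length.

\appendices
\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
The variable $\hat A$ has all moments finite and has the same law as $\xi\hat A+b+G$. Since $A_0\le_{st}\hat A$, induction in \eqref{eq:dyn} gives $A_n\le_{st}\hat A$ for all $n$, under any policy.

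Call the slots in $[T_n,T_{n+1})$ cycle $n$. Its total age is at most $(A_n+b+G_n)^2$. Given the past and $\tau_n$, the expected total age is $c(A_n,\tau_n)$, where
\[
c(A,\tau)=A\tau+\tfrac12\tau(\tau-1)+(\epsilon A+\tau)g+g^2 .
\]
The cycles with $n<M_T$ cover $[0,T)$ except for the initial idle period, and only the last of them can extend beyond $T$. Also $M_T\le T$. If $Z_n$ is the length, total age or energy of cycle $n$, then $\sup_n\E Z_n^2<\infty$. Hence $\E\max_{n<T}Z_n\le(\sum_{n<T}\E Z_n^2)^{1/2}=\cO(\sqrt T)$. The event $\{n<M_T\}=\{T_n<T\}$ is determined before $\tau_n$, $\xi_n$ and $G_n$ are drawn. Therefore
\begin{align*}
T&=\E M_T\cdot\E_{\nu_T}[\tau+g]+\cO(\sqrt T),\\
\sum_{k<T}\E A[k]&=\E M_T\cdot\E_{\nu_T}[c(A,\tau)]+\cO(\sqrt T),\\
\sum_{k<T}\E P[k]&=\E M_T\cdot\E_{\nu_T}[\En(\tau)]+\cO(\sqrt T).
\end{align*}
The first line gives $\E M_T\ge T/(2(b+g))$ for large $T$. So
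\[
\nu_T(A>h)\le\frac{TQ(h)}{\E M_T}\le2(b+g)Q(h).
\]
Thus the laws $\nu_T$ are tight, and all moments converge along any convergent subsequence.

For bounded $f$, the sum $\sum_{n<M_T}(f(A_{n+1})-f(A_n))$ telescopes and is bounded. Taking expectations and dividing by $\E M_T$ shows that $\E f(A')=\E f(A)$ in every limit law $\nu$. So $\nu$ is balanced. Then $\epsilon\E A+m+g=\mu/q$, which gives $\E c(A,\tau)=\mu\,a(\nu)$. The three estimates above now yield the convergence of the time averages.

For a stationary policy, $\nu_T(\tau\mid A)$ is the decision rule for every $T$, and this passes to the limit. For an alternating policy, apply the telescoping argument to bounded functions $f(A_n,\tau_n)$, using $\tau_{n+1}=t_1+t_2-\tau_n$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:snr}}\label{app:snr}
We first show that for all real $i,j>-1$,
\begin{equation}\label{eq:cubic}
\frac{i^3}{1+i}+\frac{j^3}{1+j}\le\frac98(i+j)^2 .
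\end{equation}
Put $\sigma=i+j$ and $\omega=ij$, so that $1+\sigma+\omega>0$. The left side equals
\[
\sigma^2-\frac{(\sigma+\omega)(\sigma+2\omega)}{1+\sigma+\omega}.
\]
The claim is clear if the numerator is non-negative. Otherwise $\sigma$ and $\omega$ have opposite signs. If $\sigma<0<\omega$, then $i,j<0$ and the left side of \eqref{eq:cubic} is negative. If $\omega<0<\sigma$, then $\sigma+2\omega<0<\sigma+\omega$, so the denominator exceeds $1$. The numerator is $2(\omega+3\sigma/4)^2-\sigma^2/8\ge-\sigma^2/8$, and \eqref{eq:cubic} follows.

\emph{Part (i).} Let $\nu$ be balanced with $p(\nu)\le p_t$. By \eqref{eq:jensen}, $m\ge t$. Hence $\E\,\En(\tau)\le P(t)\,t(m+g)/(t+g)\le P(t)\,m$, that is,
\begin{equation}\label{eq:budget}
\E\big[\tau(P(\tau)-P(t))\big]\le0 .
\end{equation}
Put $x=\kappa/t=\ln(1+\gamma)\ge2/3$, and let
\[
i=\frac\tau t-1,\qquad j=\frac{\tau'}t-1,\qquad v=\frac t\tau-1=-\frac i{1+i}.
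\]
Then $P(\tau)-P(t)=Ne^x(e^{xv}-1)$. For either sign of $v$, the quantity $(e^{xv}-1)/x=\int_0^ve^{xy}\,dy$ is non-decreasing in $x$. Also $e^y\ge1+y+y^2/2+y^3/6$ for all real $y$. Hence $(e^{xv}-1)/x\ge v+v^2/3+2v^3/27$, and
\begin{align*}
\frac32(1+i)\frac{e^{xv}-1}{x}
&\ge-\frac{3i}2+\frac{i^2}{2(1+i)}-\frac{i^3}{9(1+i)^2}\\
&=-\frac{3i}2+\frac{i^2}2-\frac{11}{18}\cdot\frac{i^3}{1+i}+\frac{i^4}{9(1+i)^2}.
\end{align*}
By \eqref{eq:budget}, the left side has non-positive mean. Since $i$ and $j$ have the same law, \eqref{eq:cubic} gives
\[
\frac{11}{18}\,\E\frac{i^3}{1+i}\le\frac{11}{32}\,\E(i+j)^2\le\frac12\E(i+j)^2=\E i^2+\E[ij].
\]
Combining these facts, we get $\E[3i/2+i^2/2+ij]\ge0$. Therefore
\[
\E[\tau\tau']+\tfrac12\E\tau^2=t^2\,\E\big[\tfrac32+3i+ij+\tfrac12i^2\big]\ge\tfrac32t^2(1+\E i)=\tfrac32tm .
\]
By \eqref{eq:pair} and $m\ge t$,
\[
a(\nu)\ge\frac{(3t-1)m}{2(m+g)}+\frac gq\ge\frac{(3t-1)t}{2(t+g)}+\frac gq=F(t)-\frac{\epsilon t}{q}-\frac{gt}{t+g}.
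\]
The bound $A^*(p_t)\le F(t)$ follows from Proposition~\ref{prop:upper}.

\emph{Part (ii).} Here $F(t)=(3t-1)/2$ and $p_t=P(t)$. Define the positive numbers
\[
\Delta_1=P(t)-P(t+1),\qquad \Delta_2=\En(t-1)-2\En(t)+\En(t+1).
\]
Alternating between $t-1$ and $t+1$ has power $P(t)+\Delta_2/(2t)$ and AAoI $F(t)-1/(2t)$. The fixed duration $t+1$ has power $P(t)-\Delta_1$ and AAoI $F(t)+3/2$. Time-share these two policies in the ratio $\Delta_1:\Delta_2/(2t)$. The power is exactly $P(t)$, and the AAoI is below $F(t)$ if $3\Delta_2<2\Delta_1$.

Keep $x=\ln(1+\gamma)$ fixed, so that $\kappa=xt$, and let $t\to\infty$. Taylor's theorem gives $t\Delta_1/N\to xe^x$ and $t\Delta_2/N\to x^2e^x$. The ratio $\Delta_2/\Delta_1$ depends only on $x$ and $t$, and it tends to $x<2/3$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:ends}}\label{app:ends}
Let $\nu$ be balanced and $t\in\cA$. In \eqref{eq:ap}, write $\E[A\tau]=\E[A(\tau-t)]+t\mu/q$ and $\tau(\tau-1)=t(t-1)+(\tau-t)(\tau+t-1)$. This gives
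\begin{align}
\mu\,(a(\nu)-F(t))&=\E\big[(\tau-t)(A+B_t(\tau))\big],\label{eq:refA}\\
\mu\,(p(\nu)-p_t)&=\E\big[\En(\tau)-\En(t)-p_t(\tau-t)\big],\label{eq:refP}
\end{align}
where
\[
B_t(\tau)=\frac{\tau+t-1}2-\frac{t(t-1)}{2(t+g)}\in[0,b].
\]

\emph{Part (ii).} Let $p_c=P_{\min}+\delta$. By convexity,
\[
(m_c+g)\delta=\En(m_c)-\En(b)+P_{\min}(b-m_c)\ge w(b-m_c).
\]
So $b-m_c=\cO(\delta)$, and \eqref{eq:U} gives $\Asi(p_c)\ge F(b)-\cO(\delta)$. Conversely, time-sharing $b$ with $b-1$, with weight $\delta/(p_{b-1}-p_b)$ on the latter, gains a positive multiple of $\delta$.

\emph{Part (i), converse.} Put $u=b-\tau$. By \eqref{eq:refP} and convexity,
\begin{equation}\label{eq:lowP}
\mu\,(p(\nu)-P_{\min})\ge w\,\E u,\quad\text{with equality if }u\in\{0,1\}.
\end{equation}
So every limit law of a feasible policy has $\E u/\mu\le\delta/w$. If $(\lambda,\epsilon)=(1,0)$, then $A\le b$, and \eqref{eq:refA} gives $F(b)-a(\nu)\le2b\delta/w$. With part (ii), this settles that case.

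Now let $(\lambda,\epsilon)\ne(1,0)$. We have $Q(h)=1$ for $0\le h<b$. Recall that $\hat A$ has the law of $\xi\hat A+b+G$. Conditioning on whether $G=0$, and using that $G$ is memoryless, gives
\[
Q(h)=(1-\lambda)Q(h-1)+\epsilon\lambda\,Q(h-b),\qquad h\ge b .
\]
By \eqref{eq:z}, $z^{-h}$ satisfies the same recursion. By induction,
\begin{equation}\label{eq:tail}
z^{-h}\le Q(h)\le z^{b-h}\qquad\text{for all integers }h\ge0 .
\end{equation}
Proposition~\ref{prop:limit} then gives $\E(A-h)^+=\cO(z^{-h})$, uniformly over limit laws. By \eqref{eq:refA},
\[
F(b)-a(\nu)\le\frac{(h+b)\,\E u+b\,\E(A-h)^+}{\mu}\le\frac{(h+b)\delta}{w}+\cO(z^{-h}).
\]
The choice $h=\lceil\log_z(1/\delta)\rceil$ proves the lower bound on $A^*$.

\emph{Part (i), achievability.} Let
\[
h=\left\lfloor\log_z\frac{w}{(b+g)\delta}\right\rfloor,
\]
and take $\delta$ small enough that $h>b$. For $\rho\in[0,1]$, consider the stationary policy that uses $b-1$ with probability $\rho$ when $A_n\ge h$, and uses $b$ otherwise.

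From any age, two successes with no idle time lead to the age $b$, and this has probability $(q\lambda)^2$. So the chain $(A_n)$ has at most one invariant law, and the policy has a unique limit law $\nu_\rho$. These laws are tight by Proposition~\ref{prop:limit}. Any limit point of $\nu_{\rho'}$ as $\rho'\to\rho$ is invariant for the parameter $\rho$, and so equals $\nu_\rho$. Hence
\[
p(\nu_\rho)-P_{\min}=\frac{w\rho\,\nu_\rho(A\ge h)}{\mu}
\]
is continuous in $\rho$. It vanishes at $\rho=0$.

We claim that $\nu_1(A\ge h)\ge Q(h)$. Put $V=\min(A+1,h+1)$ and $V'=\min(A'+1,h+1)$. Then
\[
V'\ge\phi(V),\qquad\text{where }\phi(v)=\min(\xi v+b+G,\,h+1).
\]
To check this, note that if $A<h$, then $\tau=b$ and $V=A+1$. If $A\ge h$ and $\xi=1$, then $V'=h+1$. If $A\ge h$ and $\xi=0$, then $A'+1\ge b+G$.

The random map $\phi$ is monotone, so $V$ stochastically dominates the result of applying any number of independent copies of $\phi$ to $V$. These iterates converge in law to $\min(\hat A,h+1)$, because $\phi$ preserves that law and forgets its argument when $\xi=0$. This proves the claim.

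By \eqref{eq:tail}, $p(\nu_1)-P_{\min}\ge wz^{-h}/(b+g)\ge\delta$. So some $\rho$ gives power exactly $P_{\min}+\delta$. For this $\rho$, \eqref{eq:lowP} gives $\E u/\mu=\delta/w$. Since $u>0$ only when $A\ge h$, \eqref{eq:refA} yields
\[
F(b)-a(\nu_\rho)\ge\frac{h\delta}{w}=\frac{\delta\ln(1/\delta)}{w\ln z}+\cO(\delta).
\]

\emph{Part (iii).} Now put $u=\tau-s$ and
\[
\eta=s+B_s(s+1)=2s-\frac{s(s-1)}{2(s+g)} .
\]
We have $A\ge s$, the function $B_s$ is increasing, and $\En$ is convex. So \eqref{eq:refA} and \eqref{eq:refP} give
\[
\mu\,(a(\nu)-F(s))\ge\eta\,\E u,\qquad \mu\,(P_{\max}-p(\nu))\le w'\,\E u .
\]
Hence $p(\nu)\le P_{\max}-\delta$ implies $a(\nu)\ge F(s)+\eta\delta/w'$.

Both inequalities are equalities for the policy that uses $s+1$ when $A_n=s$, and $s$ otherwise. In each of its limit laws, $\PP(A=s)=q\lambda(1-\PP(A=s))$, so $\E u=\PP(A=s)=y$. This policy therefore attains the bound at $\delta=w'y/(s+g+y)$. Time-sharing it with the fixed duration $s$ attains the bound for all smaller $\delta$. \hfill$\square$

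\end{document}
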